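# A Near-linear Time Relative-Error Algorithm for the Variance of Angles in High-dimensional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Angle-based outlier detection scores a data point by the variance of the angles that it forms with pairs of other points. Pham and Pagh (KDD '12) estimate all $n$ scores in near-linear time with an *additive* error. Outliers are the points with the smallest scores, however, and an additive bound says least about these. We give a randomized algorithm with *relative* error. For any $n$ distinct points in $\mathbf R^d$, it approximates every score within a factor $1\pm\varepsilon$, with probability at least $1-1/n$, using $O(\varepsilon^{-2}nd\log^6 n)$ operations on a real RAM. The bound depends neither on how small the scores are nor on the spread of the data. The algorithm uses the angles at a random pivot to guide importance sampling at the other points. We also show that, under the Strong Exponential Time Hypothesis, no algorithm for integer inputs is both truly subquadratic in $n$ and polynomial in $d$, the bit length and $\log(1/\varepsilon)$.

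**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, Data mining

**General Terms:** Algorithms, Theory

**Keywords:** outlier detection, variance of angles, relative error, importance sampling, sketching

## 1. INTRODUCTION

An outlier detector ranks the objects of a data set by how poorly they fit the rest. In high dimensions, distances tend to concentrate, and rankings based on them lose contrast. Kriegel, Schubert and Zimek [11] therefore proposed to use angles. A point inside a cluster sees the other points in many directions, while an outlier sees them in few. The *variance of angles* $VOA(p)$ measures this, and small values mark outliers.

Evaluating all scores directly takes cubic time. The FastVOA algorithm of Pham and Pagh [13] combines random hyperplanes with AMS sketches. With the parameters of their analysis, it estimates all scores within an additive error $O(\varepsilon)$ in time
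$$O\big(\varepsilon^{-2}n\log n\,(d+\varepsilon^{-2}\log n)\big).$$
Sampling pairs uniformly at each point gives the same additive guarantee in time $O(\varepsilon^{-2}nd\log n)$, by Hoeffding's inequality.

An additive guarantee cannot order scores below $\varepsilon$, and these are the scores that matter for detection. Nor is it enough to decrease $\varepsilon$. Consider the points $(e_1+e_2)/\sqrt2,\ e_2,\dots,e_n$, where the $e_i$ are standard basis vectors. At each $e_i$ with $i\ge3$, all angles but one equal $\pi/3$, so the score is $\Theta(n^{-2})$. A uniform sample needs $\Omega(n^2)$ pairs at such a point to see any variation.

In this paper we replace the additive guarantee by a relative one, and keep the running time near-linear. Our algorithm, RelVOA, approximates **every score within a factor $1\pm\varepsilon$ in $O(\varepsilon^{-2}nd\log^6n)$ time**, with high probability, on a real RAM. It assumes only that the points are distinct. For fixed $\varepsilon$, the time is within a polylogarithmic factor of the input size. As the scores are at most $\pi^2/4$, the result implies the additive guarantee of [13]. To our knowledge, no near-linear time algorithm with a worst-case relative guarantee was known, even for a constant factor.

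Section 2 discusses earlier work. Section 3 states the main theorem and describes the algorithm, and Section 4 analyzes it. Section 5 gives a conditional lower bound for high precision, and Section 6 concludes.

## 2. RELATED WORK

The original angle-based factor [11] is a variance of cosines weighted by distances. Its fast variants use nearest neighbors and take quadratic time. We study the unweighted variance of angles defined in [13]. Pham [12] later proposed $L_1$-depth as a related score that is cheaper to compute. Approximating that score does not approximate $VOA$. Huntsman [9] gives sketching bounds, including a relative one, for the mean spherical distance of a point set. In our setting this is the first moment of the angles at one point.

Relative error is well understood for sums of distances, starting with Indyk [10]. The closest work in spirit is by Chechik, Cohen and Kaplan [6]. They derive sampling weights from a few random base points and estimate the average distance from every point of a metric space. We borrow the idea of a random base point. Their analysis rests on the triangle inequality, which does not control a variance: a variance can vanish when all the underlying angles are large.

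Two further tools are standard. The first is to sample from an implicit distribution with the help of linear sketches of subsets of the data; see, for example, Alman, Chu, Schild and Song [2, Section 7.4]. The second is to let the samples certify their own relative accuracy, as in Dagum, Karp, Luby and Ross [7]. We prove the versions that we need. Bhattacharjee, Epperly, Musco and Tian [5] recently showed how to sample an entry of a positive semidefinite matrix in proportion to its square, using $O(n)$ entry queries in expectation. Our matrices have zero diagonal and are indefinite, and we have to handle $n$ of them.

The new ingredients here are the transfer of a sampling distribution from one vertex to another (Lemmas 8 and 9), and the counting arguments that bound the total number of samples (Lemmas 10 and 11).

## 3. ALGORITHM DESCRIPTION

### 3.1 Angle-based outlier factor

Let $S\subset\mathbf R^d$ consist of $n$ distinct points. For distinct $a,p,b\in S$, let $\Theta_{apb}\in[0,\pi]$ be the angle between $a-p$ and $b-p$.

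**DEFINITION 1** ([13]). *For $p\in S$, let $(a,b)$ be uniform among the $N=(n-1)(n-2)$ ordered pairs of distinct points of $S\setminus\{p\}$. Then $MOA_1(p)=\mathbf E[\Theta_{apb}]$ and $VOA(p)=\mathbf{Var}[\Theta_{apb}]$.*

We work on a real RAM. Arithmetic, comparisons, square roots, trigonometric functions and their inverses, and uniform random draws have unit cost. We assume that $n$ exceeds a suitable constant, in particular $n\ge20$, since smaller inputs can be solved directly. All hidden constants are absolute.

**THEOREM 2.** *Given $S$ and $0<\varepsilon<1$, RelVOA runs in $O(\varepsilon^{-2}nd\log^6n)$ time and $O(nd\log^3n)$ space. With probability at least $1-1/n$, it returns numbers $\widehat V(p)$ such that*
$$(1-\varepsilon)\,VOA(p)\le\widehat V(p)\le(1+\varepsilon)\,VOA(p)\qquad\text{for all }p\in S.$$

In particular, scores equal to zero are reported exactly. The theorem also controls the whole ranking. The $i$th smallest estimate is within $1\pm\varepsilon$ of the $i$th smallest score. So the point ranked $i$th has a score within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the true $i$th smallest, for every $i$.

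### 3.2 Technical Overview

We first find an accurate center $\mu_p$ for the angles at each point $p$. The score is then essentially a sum of the nonnegative terms $(\Theta_{apb}-\mu_p)^2$. Such a sum can be estimated from few samples, given a sampleable upper bound on its terms whose total is not much larger than the sum. We call an upper bound of this kind an *envelope*.

A tight envelope for one point can be built in about $nd$ time, which we cannot afford for every point. We therefore build it for a random pivot $q$ and reuse it. For another point $p$, the angles $\Theta_{aqb}$ and $\Theta_{apb}$ share the dihedral angle around the line $pq$. This bounds the deviation at $p$ by the deviation at $q$, a constant, and terms that depend on only one of $a$ and $b$. All of these can be sampled.

When $k$ points remain unresolved, the transferred envelope is typically too large by a factor $O(n/k)$. We can afford this loss at each of the $k$ points. So a round of near-linear time resolves a constant fraction of them in expectation. The transfer needs the center of the pivot to lie in a fixed middle range. For points with centers outside that range, a packing argument shows that uniform sampling makes the same progress.

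### 3.3 Preliminaries

#### 3.3.1 Angles

The angle is a metric on unit vectors. The three angles among any three unit vectors sum to at most $2\pi$, as one sees by applying the triangle inequality through the antipode of one of them. For $x,y\in[0,\pi]$,
$$\frac{\sin y}{\pi}\,|x-y|\le|\cos x-\cos y|\le\min\Big\{1,\frac{x+y}2\Big\}\,|x-y|.\tag{1}$$
This follows from $|\cos x-\cos y|=2\sin\frac{x+y}2\sin\frac{|x-y|}2$, together with $\sin\frac{x+y}2\ge\frac12\sin y$ (concavity) and $\sin\frac t2\ge t/\pi$ on $[0,\pi]$.

The angle $\psi$ between nonzero vectors $u,u'$ satisfies
$$\psi\le\pi\|u-u'\|/\|u\|.\tag{2}$$
Indeed, $\|u-u'\|\ge\|u\|\sin\psi$ if $\psi\le\pi/2$, and $\|u-u'\|\ge\|u\|$ otherwise.

#### 3.3.2 Sketches and Samplers

We use AMS sketches [3] with fully independent signs.

**LEMMA 3** (Achlioptas [1]). *Let $\Gamma$ have $m$ rows and independent uniform entries $\pm1/\sqrt m$. For a fixed vector $z$ and $0<\eta<1$, we have $(1-\eta)\|z\|^2\le\|\Gamma z\|^2\le(1+\eta)\|z\|^2$ except with probability $2e^{-m\eta^2/12}$.*

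A *sampler* is a nonnegative function $w$ on $S$ or $S\times S$, with known total $|w|=\sum_xw(x)$, that supports two operations in $O(d\log^4n)$ time:

- evaluate $w(x)$ at a given $x$;
- if $|w|>0$, draw $x$ with probability $w(x)/|w|$.

Constants and explicitly stored functions on $S$ are samplers. So are nonnegative combinations of $O(1)$ samplers. If $w$ is a sampler on $S$, then $(a,b)\mapsto w(a)$ and $(a,b)\mapsto w(b)$ are samplers on $S\times S$, with total $n|w|$.

**LEMMA 4.** *Let unit vectors $v_a\in\mathbf R^d$ be given for $a\in A\subseteq S$, and let $c\in[-1,1]$. Put $e(a,b)=v_a\cdot v_b-c$ for distinct $a,b\in A$, and $e(a,b)=0$ otherwise. In $O(nd\log^3n)$ time and space we can build a sampler $\omega$ on $S\times S$ whose rows $\omega(a,\cdot)$ are also samplers. With probability at least $1-n^{-5}$, it satisfies $e^2\le\omega\le2e^2$ everywhere.*

*Proof.* Put $x_b=(v_b,1)$ and $y_a=(v_a,-c)$, so that $e(a,b)=x_b\cdot y_a$ for distinct $a,b\in A$. Take a binary tree with leaf set $A$ and depth at most $h=\lceil\log_2n\rceil$, and identify each node with the set of its leaves. Let $\eta=1/(10(h+1))$. Draw $\Gamma$ as in Lemma 3, with $m=\Theta(\log^3n)$ rows and columns $\gamma_b$, $b\in A$. At each node $t$ store the matrix $M_t=\sum_{b\in t}\gamma_bx_b^{T}$. A bottom-up computation takes $O(nmd)$ time.

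For $a\in A$, define
$$\sigma(a,t)=\sum_{b\in t}e(a,b)^2,\qquad \tilde\sigma(a,t)=\big\|M_ty_a-[a\in t]\,(x_a\cdot y_a)\gamma_a\big\|^2 .$$
The vector inside the norm is $\sum_{b\in t}e(a,b)\gamma_b$, and it is computable in $O(md)$ time. By Lemma 3 and a union bound, with probability at least $1-n^{-5}$ all of the at most $2n^2$ values $\tilde\sigma(a,t)$ are within $1\pm\eta$ of $\sigma(a,t)$.

To sample from row $a$, walk down from the root. Choose each child with probability proportional to its value of $\tilde\sigma(a,\cdot)$, or uniformly if both values vanish. Let $P_a(b)$ be the probability of reaching $b$. Define $\omega(a,b)=\sqrt2\,\tilde\sigma(a,\text{root})P_a(b)$ on $A\times A$, and $\omega=0$ elsewhere. Sampling and evaluation take $O(hmd)$ time. To sample a pair, first choose a row using prefix sums of the row totals.

Suppose that the sketches are accurate, and put $\lambda=(1+\eta)/(1-\eta)$. If $e(a,b)\neq0$, each step towards $b$ has probability within a factor $\lambda$ of $\sigma(a,\text{child})/\sigma(a,\text{parent})$. These ratios telescope. Hence $\tilde\sigma(a,\text{root})P_a(b)$ is within a factor $\lambda^{h+1}\le e^{0.3}<\sqrt2$ of $e(a,b)^2$. If $e(a,b)=0$, then either the whole row vanishes or some step towards $b$ has probability zero. In both cases $\omega(a,b)=0$. ∎

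### 3.4 Relative Approximation of VOA

#### 3.4.1 Centering

For each $p$, let $\mu_p\in[0,\pi]$ be the median of $\Theta(\log n)$ independent averages, each of $\lceil16/\varepsilon\rceil$ uniformly sampled angles at $p$. By Chebyshev's inequality, one average has squared error above $\frac\varepsilon4VOA(p)$ with probability at most $1/4$. So, with probability at least $1-n^{-5}$,
$$(\mu_p-MOA_1(p))^2\le\tfrac\varepsilon4\,VOA(p).$$

From now on the centers are fixed. Let $f_p(a,b)=\Theta_{apb}-\mu_p$ for distinct $a,b\in S\setminus\{p\}$, and let $f_p=0$ on the rest of $S\times S$. Define
$$D_p(a)=\sum_bf_p(a,b)^2,\qquad G_p=\sum_aD_p(a).$$
Since $G_p/N=VOA(p)+(\mu_p-MOA_1(p))^2$, an accurate center gives
$$VOA(p)\le G_p/N\le(1+\varepsilon/4)\,VOA(p).\tag{3}$$
It therefore suffices to estimate each $G_p$ within $1\pm\varepsilon/2$.

Call $p$ *narrow* if $\mu_p<\pi/12$ and *wide* if $\mu_p>3\pi/5$. These are the *irregular* points, and all others are *regular*. A regular point has $\sin\mu_p\ge1/4$.

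#### 3.4.2 Estimation from an Envelope

An *envelope for $p$* is a sampler $w$ on $S\times S$ with $w\ge f_p^2$ everywhere. For example, the constant $\pi^2$ is an envelope for every point. The following test uses an envelope and a budget $K\ge1$. It does not need to know whether the budget is sufficient.

**Algorithm 1** Test$(p,w,K)$

1. If $|w|=0$, return $0$.
2. Draw $M=\lceil300K\varepsilon^{-2}\ln n\rceil$ independent pairs from $w$.
3. Let $\bar X$ be the average of $f_p(a,b)^2/w(a,b)$ over these pairs.
4. If $\bar X\ge1/(2K)$, return $|w|\bar X$. Otherwise return *undecided*.

#### 3.4.3 The Pivot Envelope

Let $q$ be regular. Write $\alpha=\mu_q$ and $s_a=\|a-q\|$. To *preprocess* $q$, sort $S\setminus\{q\}$ by $s_a$ and record the ranks. Then apply Lemma 4 with $A=S\setminus\{q\}$, $v_a=(a-q)/s_a$ and $c=\cos\alpha$, and put $Q=16\pi^2\omega$. When that construction succeeds, (1) gives
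$$f_q^2\le Q\le32\pi^2f_q^2.\tag{4}$$

Now let $p\ne q$, and write $\beta=\mu_p$ and $S'=S\setminus\{p,q\}$. We need two more objects.

*A predicted angle.* On $[0,\pi]^3$ let
$$F(x,y,\varphi)=\arccos(\cos x\cos y+\sin x\sin y\cos\varphi),$$
and define
$$\varphi_0=\arccos\frac{\cos\alpha}{1+\cos\alpha},\qquad \nu=F(\beta,\beta,\varphi_0).$$
Since $q$ is regular, $|\cos\varphi_0|\le1/2$. A direct calculation gives $F(\alpha,\alpha,\varphi_0)=\alpha$.

*A sampler based on ranks.* For $a\in S'$ let
$$\tilde\beta_a=\operatorname{arccot}\Big(\frac{\|p-q\|}{s_a\sin\alpha}-\cot\alpha\Big)\in(0,\pi).$$
This is the value that $\Theta_{qpa}$ would take if $\Theta_{pqa}$ were $\alpha$ and $s_a$ were unchanged. It increases with $s_a$. Let $a_1,\dots,a_{n-2}$ be the sorted list with $p$ skipped, and write $x_+=\max\{x,0\}$. Both sequences
$$t_j=(\beta-\tilde\beta_{a_j})_+^2,\qquad t'_j=(\tilde\beta_{a_{n-1-j}}-\beta)_+^2$$
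are nonincreasing in $j$. Let $\langle j\rangle$ be the largest power of two not exceeding $j$, and set
$$r(a_j)=t_{\langle j\rangle}+t'_{\langle n-1-j\rangle},\qquad r(p)=r(q)=0.$$
Since $\lceil j/2\rceil\le\langle j\rangle\le j$, we have $t_j\le t_{\langle j\rangle}\le t_{\lceil j/2\rceil}$, and likewise for $t'$. Thus
$$r(a)\ge(\tilde\beta_a-\beta)^2\ \text{ for }a\in S',\qquad |r|\le2\sum_{a\in S'}(\tilde\beta_a-\beta)^2.\tag{5}$$
As a function of rank, $r$ is a sum of two step functions with $O(\log n)$ steps each. So it is a sampler, and it can be set up in $O(d+\log n)$ time.

With $C_1=6(36\pi)^2$, the *pivot envelope* is
$$w_{p,q}(a,b)=C_1\big[(\beta-\nu)^2+Q(a,b)+Q(p,a)+Q(p,b)+r(a)+r(b)\big].\tag{6}$$
After $q$ has been preprocessed, this sampler takes only $O(d+\log n)$ time to set up for each $p$. Lemma 9 shows that it is an envelope.

#### 3.4.4 Algorithm

The absolute constants $C_3,C_4\ge1$ are fixed in Lemmas 11 and 12. Whenever a test for $p$ returns a number $\widehat G$, we record $\widehat V(p)=\widehat G/N$ and remove $p$ from the current set $U$.

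**Algorithm 2** RelVOA$(S,\varepsilon)$

1. Compute the centers $\mu_p$.
2. Perform steps 3–5 with $U$ the set of regular points, and again with $U$ the set of irregular points.
3. Repeat the following *round* at most $\lceil11\ln n\rceil$ times, as long as $|U|\ge6$. Let $k$ be the size of $U$ at the start of the round.
   - *Regular case:* choose $q\in U$ uniformly and preprocess it. Run Test$(p,w_{p,q},C_3n/k)$ for every $p\in U\setminus\{q\}$.
   - *Irregular case:* run Test$(p,\pi^2,C_3n/k)$ for every $p\in U$.
4. If $|U|\ge6$, report failure.
5. For each remaining $p\in U$, build the envelope $w_p^*$ of Lemma 12 and run Test$(p,w_p^*,C_4)$.

#### 3.4.5 Computational Complexity and Parallelization

The centers take $O(\varepsilon^{-1}nd\log n)$ time. A round preprocesses at most one pivot, in $O(nd\log^3n)$ time. It then runs at most $k$ tests, each with $O((n/k)\varepsilon^{-2}\log n)$ samples that cost $O(d\log^4n)$ time apiece. A round therefore costs $O(\varepsilon^{-2}nd\log^5n)$, whatever the value of $k$. There are $O(\log n)$ rounds, and step 5 handles at most ten points in total. This gives the time bound of Theorem 2 in the worst case. Only one tree is stored at a time, which gives the space bound.

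The tests of a round only read the pivot structure. They can be distributed over processors, as can the samples within a test.

## 4. ERROR ANALYSIS

We first analyze the test and the pivot envelope. We then show that each round makes progress, and finally treat the last few points. Lemmas 6–12 hold for arbitrary centers in $[0,\pi]$.

We use the following standard Chernoff bounds [8].

**LEMMA 5.** *Let $\bar X$ be the average of $M$ independent variables in $[0,1]$, each with mean $\rho$. For $0<\eta<1$, $\Pr[|\bar X-\rho|>\eta\rho]\le2e^{-\eta^2\rho M/3}$. For $\rho'\ge\rho$, $\Pr[\bar X\ge2\rho']\le e^{-\rho'M/3}$.*

### 4.1 The Test

**LEMMA 6.** *Let $w$ be an envelope for $p$. With probability at least $1-n^{-5}$, both of the following hold: any number returned by Test$(p,w,K)$ is within $1\pm\varepsilon/2$ of $G_p$, and a number is returned if $|w|\le KG_p$.*

*Proof.* If $|w|=0$, then $G_p=0$. Otherwise the sampled ratios lie in $[0,1]$ and have mean $\rho=G_p/|w|$.

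If $\rho<1/(4K)$, Lemma 5 shows that the test is undecided except with probability $e^{-M/(12K)}$. If $\rho\ge1/(4K)$, then $\bar X$ is within $1\pm\varepsilon/2$ of $\rho$ except with probability $2e^{-\varepsilon^2M/(48K)}$. On that event, $\rho\ge1/K$ implies $\bar X\ge1/(2K)$. Both failure probabilities are at most $n^{-5}$. ∎

### 4.2 Transfer from the Pivot

We keep the notation of Section 3.4.3. For $a\in S'$ put $\alpha_a=\Theta_{pqa}$ and $\beta_a=\Theta_{qpa}$. Thus $\alpha_a-\alpha=f_q(p,a)$ and $\beta_a-\beta=f_p(q,a)$.

**LEMMA 7.** *For all $a\in S'$, $|\beta_a-\tilde\beta_a|\le4\pi|f_q(p,a)|$.*

*Proof.* Place the triangle in the plane with $q=0$, $p=(\|p-q\|,0)$ and $a=s_a(\cos\alpha_a,\sin\alpha_a)$. Let $a'=s_a(\cos\alpha,\sin\alpha)$. Then $\tilde\beta_a$ is the angle between $q-p$ and $a'-p$. So $|\beta_a-\tilde\beta_a|$ is at most the angle between $a'-p$ and $a-p$. We have $\|a-a'\|\le s_a|\alpha_a-\alpha|$ and $\|a'-p\|\ge s_a\sin\alpha\ge s_a/4$. Now apply (2). ∎

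**LEMMA 8.** *For distinct $a,b\in S'$,*
$$|\Theta_{apb}-\nu|\le|f_p(q,a)|+|f_p(q,b)|+32\pi\big(|f_q(a,b)|+|f_q(p,a)|+|f_q(p,b)|\big).\tag{7}$$

*Proof.* The value $F(x,y,\varphi)$ is the angle between the unit vectors $(\cos x,\sin x,0)$ and $(\cos y,\sin y\cos\varphi,\sin y\sin\varphi)$. Changing one argument by $\delta$ moves one of these vectors along a spherical path of length at most $|\delta|$. Hence $F$ is 1-Lipschitz in each argument.

Let $u=(p-q)/\|p-q\|$. The vectors $a-q$ and $a-p$ have the same component orthogonal to $u$. Let $z_a$ be its direction. If that component vanishes, let $z_a$ be any unit vector orthogonal to $u$, adding a dimension if necessary. Then
$$\frac{a-q}{\|a-q\|}=\cos\alpha_a\,u+\sin\alpha_a\,z_a,\qquad \frac{a-p}{\|a-p\|}=-\cos\beta_a\,u+\sin\beta_a\,z_a,$$
and similarly for $b$. If $\varphi$ is the angle between $z_a$ and $z_b$, taking inner products gives
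$$\Theta_{aqb}=F(\alpha_a,\alpha_b,\varphi),\qquad\Theta_{apb}=F(\beta_a,\beta_b,\varphi).$$

The first identity and the Lipschitz property give
$$|F(\alpha,\alpha,\varphi)-\alpha|\le|f_q(a,b)|+|f_q(p,a)|+|f_q(p,b)|.$$
On the other hand, $\alpha=F(\alpha,\alpha,\varphi_0)$. Applying (1) twice, with $\sin\alpha\ge1/4$ and $\sin\varphi_0\ge1/2$, we get
$$|F(\alpha,\alpha,\varphi)-\alpha|\ge\sin^2\alpha\,|\cos\varphi-\cos\varphi_0|\ge\frac{|\varphi-\varphi_0|}{32\pi}.$$
Finally, the second identity gives $|\Theta_{apb}-\nu|\le|\beta_a-\beta|+|\beta_b-\beta|+|\varphi-\varphi_0|$. The three inequalities together prove (7). ∎

**LEMMA 9.** *If $q$ is regular and (4) holds, then $w_{p,q}$ is an envelope for every $p\neq q$. For an absolute constant $C_2$,*
$$|w_{p,q}|\le C_2\big(G_p+G_q+nD_p(q)+nD_q(p)\big).$$

*Proof.* By Lemma 7, (4) and (5), every $a\in S'$ satisfies
$$|f_p(q,a)|\le\sqrt{r(a)}+4\pi\sqrt{Q(p,a)}.\tag{8}$$
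This shows $f_p^2\le w_{p,q}$ at the pairs $(q,a)$ and $(a,q)$. For distinct $a,b\in S'$, start from $|f_p(a,b)|\le|\beta-\nu|+|\Theta_{apb}-\nu|$ and apply (7), (8) and (4). The result is at most $36\pi$ times the sum of the square roots of the six terms in (6). Cauchy–Schwarz then gives $f_p(a,b)^2\le w_{p,q}(a,b)$. At all other pairs $f_p=0$. So $w_{p,q}$ is an envelope.

Its total is
$$|w_{p,q}|=C_1\big[n^2(\beta-\nu)^2+|Q|+2n|Q(p,\cdot)|+2n|r|\big].$$
By (4), $|Q|=O(G_q)$ and $|Q(p,\cdot)|=O(D_q(p))$. By (5) and Lemma 7,
$$|r|\le2\sum_{a\in S'}\big(|f_p(q,a)|+4\pi|f_q(p,a)|\big)^2=O\big(D_p(q)+D_q(p)\big).$$
For the remaining term, note that $|\beta-\nu|\le|f_p(a,b)|+|\Theta_{apb}-\nu|$ for all distinct $a,b\in S'$. Substitute (7), square, and sum over these pairs. This gives
$$(n-2)(n-3)(\beta-\nu)^2=O\big(G_p+G_q+nD_p(q)+nD_q(p)\big).\qquad∎$$

### 4.3 Progress in a Round

We first show that many irregular points cannot all have small deviations.

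**LEMMA 10.** *Every wide point has $G_p\ge N/16$. Every set of $j\ge3$ irregular points contains a point with $G_p\ge jn/200$.*

*Proof.* Let $p$ be wide, and let $u_a=(a-p)/\|a-p\|$. Since $\|\sum_au_a\|^2\ge0$, the average of $\cos\Theta_{apb}$ is at least $-1/(n-2)\ge-1/18$. Also $\cos\mu_p<-0.309$. By (1), the average of $|f_p|$ over the $N$ pairs is at least $0.309-1/18>1/4$. Hence $G_p\ge N/16$.

As $N/16\ge n^2/200$, the second claim holds for any set with a wide point. So let $J$ be a set of $j$ narrow points. Take a triple $T\subseteq J$ and a point $a\in S\setminus T$. The three angles at $a$ between points of $T$ sum to at most $2\pi$. Thus $\Theta_{xay}\le2\pi/3$ for some distinct $x,y\in T$. The other two angles of the possibly degenerate triangle $xay$ sum to at least $\pi/3$. One of them, say the one at $x$, is at least $\pi/6$. Then $f_x(y,a)\ge\pi/12$. Therefore
$$\sum_{x,y\in T,\ x\ne y}f_x(y,a)^2\ge\frac{\pi^2}{144}.$$
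Sum this over $T$ and $a$. Each ordered pair $(x,y)$ lies in $j-2$ triples, so
$$(j-2)\sum_{x\in J}G_x\ge\binom j3(n-3)\frac{\pi^2}{144}.$$
The average of $G_x$ over $J$ is thus at least $(j-1)(n-3)\pi^2/864$. This is at least $jn/200$ for $j\ge3$ and $n\ge20$. ∎

**LEMMA 11.** *Let $C_3=\max\{34C_2,400\pi^2\}$, and let $U\subseteq S$ have $k\ge6$ points.*

*(a) If all points of $U$ are irregular, at least $k/2$ of them satisfy $\pi^2n^2\le C_3(n/k)G_p$.*

*(b) If all points of $U$ are regular, there is a set of at least $k^2/4$ "good" ordered pairs $(p,q)$ of distinct points of $U$, determined by $U$ and the centers. For each good pair, (4) implies $|w_{p,q}|\le C_3(n/k)G_p$.*

*Proof.* (a) Apply Lemma 10 to the $\lceil k/2\rceil$ points with the smallest $G_p$. The largest of their values is at least $kn/400$. So at least $k/2$ points of $U$ have $G_p\ge kn/400$.

(b) Call a pair of distinct points $(p,q)$ good if
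$$G_q\le G_p,\qquad D_p(q)\le16G_p/k,\qquad D_q(p)\le16G_q/k.$$
At least $k(k-1)/2\ge5k^2/12$ ordered pairs meet the first condition. For fixed $p$ we have $\sum_qD_p(q)=G_p$, so at most $k/16$ choices of $q$ violate the second. Symmetrically, for fixed $q$, at most $k/16$ choices of $p$ violate the third. This leaves at least $5k^2/12-k^2/8\ge k^2/4$ good pairs. For each of them, Lemma 9 gives
$$|w_{p,q}|\le C_2(2+32n/k)G_p\le34C_2(n/k)G_p.\qquad∎$$

### 4.4 The Remaining Points

**LEMMA 12.** *For any $p\in S$ we can build a sampler $w_p^*$ in $O(nd\log^3n)$ time and space. With probability at least $1-2n^{-5}$, it is an envelope for $p$ with $|w_p^*|\le C_4G_p$, where $C_4$ is an absolute constant.*

*Proof.* If $p$ is wide, use the constant $\pi^2$ and Lemma 10. If $p$ is regular, preprocess it as a pivot and use $Q$ and (4).

Let $p$ be narrow, and write $\mu=\mu_p$. Compute $D_p(z)$ exactly for $\Theta(\log n)$ uniform choices of $z\in S\setminus\{p\}$, and keep the minimizer. By Markov's inequality, $D_p(z)\le2G_p/(n-1)$ except with probability $n^{-5}$. Put $h_z=0$ and $h_a=\Theta_{zpa}$ for $a\notin\{p,z\}$. Let $A=\{a\in S\setminus\{p\}:h_a\le2\mu\}$.

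For distinct $a,b\in A$ we have $\Theta_{apb}\le4\mu$. If $\mu=0$, then $f_p$ vanishes on $A\times A$, and we put $Q_A=0$. Otherwise apply Lemma 4 to the directions from $p$ to $A$, with $c=\cos\mu$, and put $Q_A=(\pi/\sin\mu)^2\omega$. By (1), on $A\times A$,
$$f_p^2\le Q_A\le2\Big(\frac{5\pi\mu}{2\sin\mu}\Big)^2f_p^2=O(f_p^2).$$
So $|Q_A|=O(G_p)$.

Now let $a,b\in S\setminus\{p\}$ be distinct and not both in $A$, say with $h_a\ge h_b$. Then $h_a>2\mu$. Both $\Theta_{apb}$ and $\mu$ lie in $[0,2h_a]$, so
$$|f_p(a,b)|\le2h_a\le4(h_a-\mu)=4f_p(z,a).$$
Hence $w_p^*(a,b)=Q_A(a,b)+16f_p(z,a)^2+16f_p(z,b)^2$ is an envelope. Its total is $|Q_A|+32nD_p(z)=O(G_p)$. ∎

### 4.5 Proof of Theorem 2

The resource bounds were shown in Section 3.4.5. Say that a *fault* occurs if a center violates (3), or if a call to Lemma 4, 6 or 12 fails to deliver its guarantee. There are $O(n\log n)$ such steps, and each uses fresh randomness. Given any fault-free history, the next step faults with probability at most $2n^{-5}$. So the probability of any fault is $O(n^{-4}\log n)$.

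Consider one of the two executions of step 3. Let $Z_t$ be the size of $U$ after $t$ rounds if that size is at least 6 and no fault has occurred. Otherwise let $Z_t=0$. Condition on a history with $Z_t=k>0$.

- In the irregular case, Lemmas 11(a) and 6 show that at least $k/2$ points leave $U$, unless a fault occurs.
- In the regular case, every $p$ with $(p,q)$ good leaves $U$, unless a fault occurs. This follows from Lemmas 9, 11(b) and 6. Since $q$ is uniform, the expected number of such $p$ is at least $k/4$.

In both cases $\mathbf E[Z_{t+1}]\le\frac34\mathbf E[Z_t]$. For $t=\lceil11\ln n\rceil$ we obtain $\Pr[Z_t>0]\le n(3/4)^t\le n^{-2}$.

Thus, except with probability $2n^{-2}+O(n^{-4}\log n)\le1/n$, there is no fault and step 4 reports no failure. Step 5 then resolves every remaining point, by Lemmas 12 and 6. Every recorded $\widehat G$ is within $1\pm\varepsilon/2$ of $G_p$. By (3),
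$$(1-\varepsilon/2)\,VOA(p)\le\widehat V(p)\le(1+\varepsilon/2)(1+\varepsilon/4)\,VOA(p)\le(1+\varepsilon)\,VOA(p).\qquad∎$$

## 5. A LIMIT ON PRECISION

It is natural to ask whether the dependence on $1/\varepsilon$ can be made polylogarithmic. We show that this is unlikely, even for a single score. This section uses the word RAM with integer inputs. The argument follows the pattern of known high-precision lower bounds for kernel problems [2, 4].

The Orthogonal Vectors problem asks whether sets $X,Y\subseteq\{0,1\}^D$, each of size at most $n$, contain $x\in X$ and $y\in Y$ with $x\cdot y=0$. Williams [14] showed that an $n^{2-\delta}\,\mathrm{poly}(D,\log n)$ time algorithm for it, with any fixed $\delta>0$, would refute the Strong Exponential Time Hypothesis (SETH). We use the randomized form of this hypothesis.

**PROPOSITION 13.** *Assume SETH and fix $\delta>0$. For $n$ points in $\mathbf Z^d$ with $B$-bit coordinates, no algorithm approximates a given score $VOA(p)$ within $1\pm\varepsilon$, with probability $2/3$, in time $n^{2-\delta}\,\mathrm{poly}(d,B,\log(1/\varepsilon))$.*

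*Proof.* We may assume $|X|,|Y|\ge2$. Let $L=6nD^{D+2}$ and $\Lambda=D+L^2$. Map the inputs into $\mathbf Z^{3D+3}$ by
$$x\mapsto(x,\mathbf 1-x,\mathbf 0,L,0,0),\qquad y\mapsto(y,\mathbf 0,\mathbf 1-y,0,L,0).$$
All images have squared norm $\Lambda$. The cosine between the images of $x$ and $y$ is $x\cdot y/\Lambda$.

For a set $Z$ of $k\ge2$ images, let $\sigma_i(Z)$ be the sum of $(\pi/2-\Theta_{a0b})^i$ over ordered pairs of distinct $a,b\in Z$. The score of the origin in $Z\cup\{0\}$ is $V_1=\sigma_2/N_1-\sigma_1^2/N_1^2$, where $N_1=k(k-1)$. Adding the last basis vector creates only right angles. It changes the score to $V_2=\sigma_2/N_2-\sigma_1^2/N_2^2$, where $N_2=k(k+1)$. Hence
$$\sigma_2(Z)=\frac{N_2^2V_2-N_1^2V_1}{N_2-N_1}.$$

Apply this to the images of $X\cup Y$, of $X$ and of $Y$, and subtract. With $O(1)$ calls to the supposed algorithm, amplified by taking medians, we obtain within $O(\varepsilon n^4)$ the number
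$$H=\sum_{x,y}\arcsin^2\frac{x\cdot y}\Lambda=\sum_{i\ge1}c_im_i\Lambda^{-2i}.$$
Here $m_i=\sum_{x,y}(x\cdot y)^{2i}$ is an integer, and $c_i=2^{2i-1}/\big(i^2\binom{2i}i\big)\in[1/(2i^2),1]$.

For $i\le D$, the terms after the $i$th sum to at most
$$2n^2D^{2i+2}\Lambda^{-2i-2}\le\Lambda^{-2i}/(18D^2).$$
Choose $\varepsilon$ so that the error in $H$ is at most $\Lambda^{-2D}/(18D^2)$. The two errors together are less than $c_i\Lambda^{-2i}/2$. Successive subtraction and rounding therefore recover $m_1,\dots,m_D$ exactly.

The number of orthogonal pairs is $\sum_{x,y}\prod_{j=1}^D\big(1-(x\cdot y)^2/j^2\big)$. This is an explicit linear combination of $|X||Y|$ and $m_1,\dots,m_D$. Since $B$ and $\log(1/\varepsilon)$ are polynomial in $D$ and $\log n$, we have solved Orthogonal Vectors in $n^{2-\delta}\,\mathrm{poly}(D,\log n)$ time. ∎

## 6. CONCLUSION

We have shown that the variance of angles can be approximated within a factor $1\pm\varepsilon$ at all points of an arbitrary Euclidean point set, with high probability, in $O(\varepsilon^{-2}nd\log^6n)$ real-RAM time. This strengthens the additive guarantee of FastVOA to one that remains informative for the smallest scores.

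The result is theoretical. We have not implemented the algorithm, optimized its constants or analyzed rounding errors. When an additive error suffices, uniform sampling is faster by logarithmic factors. It remains open whether the factor $\varepsilon^{-2}$ can be improved, and whether a similar relative guarantee holds for the distance-weighted factor of [11].
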